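# Active Testing of two Gaussian Classes: a Quadratic Gain with a Dictionary of Polynomial Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two Gaussian classes are to be told apart from a few linear features of a single signal. We show that choosing these features actively can divide their number by a power of the size of the dictionary. For every fixed $\delta>0$ and large $m$, we construct two centered Gaussian classes in dimension $O(m^4)$ for which $O(m)$ coordinates, read in two rounds, give an error at most $\delta$, whereas any $c_\delta m^2$ fixed coordinates give an error at least $1/2-\delta$. At fixed error levels the order $m^2$ cannot be exceeded. The example comes from a theorem on sparse approximation. There are a dictionary of $O(d^4)$ atoms and a $d$-dimensional subspace such that each vector of the subspace is approximated to any fixed relative accuracy by $O(d)$ atoms, while order $d^2$ fixed atoms are needed to capture a constant share of the subspace's energy. The dictionary is specially constructed, the covariances have quasi-polynomial condition number, and the active strategy relies on an exhaustive search. The worst-case gain with $N$ atoms lies between the orders $N^{1/4}$ and $N^{1/2}$. Its exact exponent remains open.**

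*Keywords*— **active testing, adaptive feature selection, Gaussian identification, redundant dictionary, nonlinear approximation, simultaneous sparse approximation, random hypergraph.**

## I. Introduction

A recognition system that pays for each feature it measures can either fix its features in advance or choose each one in the light of the previous answers. The second approach, *active testing* [GJ96], is the analogue for identification of nonlinear approximation [DeV98], in which the atoms used to represent a signal depend on that signal. In both cases one would like to know how much adaptivity can save.

Two Gaussian classes form the basic parametric model. Li [Li99] studied the adaptive choice of coordinates with the Hellinger criterion. Gribonval [Gri00] characterized the greedy mutual entropy strategy in two cases. With equal covariances it is passive. With equal means, and with all unit vectors allowed, it reads generalized eigenvectors in an order that depends on the signal. That paper ends by asking what happens in a *limited dictionary*.

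Later work includes passive sensor selection for correlated Gaussian data [CCL18] and active sampling rules for Markov networks [HTP17]. Gains from adaptivity have also been studied for detecting sparse correlations from repeated samples [CLS14], and for estimating sparse signals with constrained measurements [DMNW16].

The dictionaries of harmonic analysis have a number of atoms that is polynomial in the dimension. It is therefore important to express the gain in terms of the number $N$ of atoms. For the approximation of a Gaussian vector in an orthonormal basis, the gain at fixed accuracy is $O(\log N)$, because the largest of $N$ standard Gaussian variables has order $\sqrt{\log N}$ (see Remark 2, and [CdA97] for related comparisons). One may then expect that Gaussian models never allow more than a power of $\log N$ at a fixed error level, so that large gains need exponentially many atoms.

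In this paper we show that this is false, both for approximation and for identification. A suitable dictionary of $O(m^4)$ atoms already separates $m$ adaptive features from order $m^2$ fixed ones. We know of no earlier example, at a fixed error level, whose gain exceeds every power of $\log N$.

The difficulty is to share polynomially many atoms among exponentially many short representations without offering a discount to someone who wants many representations at once. We obtain this from a random matrix with three ones per column. It has exponentially many short linear dependencies, yet a moderately large set of columns contains very few independent ones, even approximately.

Section II fixes the definitions. Section III states the results. Section IV describes the construction and the active algorithm. All proofs are in the appendix.

## II. Passive and Active Feature Selection

A signal $X$ has law $\mathcal N(\mu_y,\Sigma_y)$ when its class is $Y=y\in\{0,1\}$. The two classes are equally likely and the covariances have full rank. A *dictionary* $\mathcal D$ is a finite set of nonzero vectors, called atoms, whose normalization plays no role. A *test* returns $\langle X,g\rangle$ for one $g\in\mathcal D$. All tests are made on the same realization of $X$.

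A *passive* strategy fixes a set $S\subset\mathcal D$, observes $X_S=(\langle X,g\rangle)_{g\in S}$ and guesses $Y$. An *active* strategy chooses each atom as a measurable function of the previous answers. We write $\mathcal R_{\rm pas}(M)$ and $\mathcal R_{\rm act}(m)$ for the infimum of the error probability with at most $M$ passive tests or at most $m$ active tests. Randomization does not lower either quantity.

We denote by $P_S$ the orthogonal projector onto the span of $S$, and by $P_W$ the projector onto a subspace $W$. If $w_1,\dots,w_d$ is an orthonormal basis of $W$, then
$$
\operatorname{tr}(P_WP_S)=\sum_{i=1}^d\|P_Sw_i\|^2\in[0,d].
$$
This is the energy of $W$ captured by $S$. Maximizing it is the problem of simultaneous sparse approximation [TGS06].

The letters $c,C$ denote positive absolute constants, and $c_\delta,C_\delta$ depend only on $\delta$. Logarithms are natural.

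## III. Adaptive Features in a Dictionary of Polynomial Size

We first give a dictionary in which every direction of a subspace costs about $m$ atoms, and $r$ directions cost about $rm$ atoms.

**Theorem 1:** *There are constants $c,C$ with the following property. For all integers $d\ge1$ and $m\ge Cd$, there are a dictionary $\mathcal D$ of $80md^3$ atoms and a $d$-dimensional subspace $W$ of its span such that:*

*(i) for every $w\in W$ and every integer $t\ge1$, some set $T\subset\mathcal D$ of at most $4mt$ atoms satisfies $\|w-P_Tw\|\le e^{-ct}\|w\|$;*

*(ii) every set $S\subset\mathcal D$ satisfies $\operatorname{tr}(P_WP_S)\le C|S|/m$.*

*Remark 1:* The order in (ii) is optimal given (i), since $r$ orthonormal vectors can be approximated separately with $O(rm)$ atoms. The phenomenon is specific to approximation. If every vector of $W$ were *exactly* a combination of $s$ atoms, then a single set of $s$ atoms would span a space containing $W$, because $W$ is not a finite union of proper subspaces.

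*Remark 2:* Let $X$ be a standard Gaussian vector of $W$, and take $m$ proportional to $d$. The dictionary has $N=O(d^4)$ atoms. Nonlinear approximation reaches a relative error $\varepsilon\le1/2$ with $O(d\log(1/\varepsilon))$ atoms. Any $c\varepsilon d^2$ fixed atoms leave a fraction $1-\varepsilon$ of the mean energy unexplained.

This cannot happen in an orthonormal basis. Keep the $M$ coordinates of a centered Gaussian vector $X$ that have the largest variances. Every other coordinate has variance at most $\mathbb E\|X\|^2/M$, so any $m$ of them, chosen adaptively, carry a mean energy at most $Cm\log(2N)\,\mathbb E\|X\|^2/M$.

Our main result transfers this gap to identification, with the Dirac basis as dictionary.

**Theorem 2:** *Let $0<\delta<1/2$, and let $d,m$ be as in Theorem 1. There are two centered Gaussian classes in dimension $d+80md^3$ such that, when the tests are coordinates of the signal:*

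*(i) an active strategy with two rounds and at most $5m$ tests has error at most $\delta$;*

*(ii) every passive strategy with at most $c_\delta md$ tests has error at least $1/2-\delta$.*

*Both covariance matrices have condition number at most $\exp(C_\delta\log^3m)$. In particular, for $d=\lfloor m/C\rfloor$, the dimension is $O(m^4)$ and passive testing needs order $m^2$ tests.*

*Remark 3:* The same separation holds for the mutual entropy criterion of [Gri00]. By Fano's inequality, the active strategy obtains at least $\log2-h(\delta)$, where $h$ is the binary entropy. The proof shows that the passive sets in (ii) obtain at most $4\delta^2$. The active strategy is not the greedy one.

The next bound shows that the order $m^2$ is the largest possible at fixed error levels. It is included, with a proof, only to calibrate Theorem 2, and we claim no novelty for it.

**Proposition 1:** *For any two Gaussian classes, any finite dictionary and all $m,M\ge1$,*
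$$
\mathcal R_{\rm pas}(M)\le \mathcal R_{\rm act}(m)+\frac{4m}{\sqrt M}.
$$

Consider all pairs of Gaussian classes and all dictionaries of at most $N$ atoms for which the error $1/4$ is attainable. Let $G(N)$ be the supremum, over these problems, of
$$
\frac{\min\{M:\mathcal R_{\rm pas}(M)\le1/3\}}{\min\{m:\mathcal R_{\rm act}(m)\le1/4\}}.
$$

**Corollary 1:** $\;cN^{1/4}\le G(N)\le CN^{1/2}$.

## IV. The Construction

Theorem 1 would be easy with exponentially many atoms. One would take a net of the unit sphere of $W$ and split each of its vectors into $m$ atoms. These atoms would carry large private masks that cancel only when all $m$ are added. We use shared masks instead.

### A. A random sparse matrix

Set
$$
n=md^2,\qquad N=80md^3. \tag{1}
$$
Let $H$ be a $3n\times N$ matrix whose rows are divided into three groups of $n$. Its columns $h_1,\dots,h_N$ are independent. Each column has a single $1$ in each group, at independent uniform positions, and zeros elsewhere.

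**Lemma 1:** *With probability at least $1/2$, the kernel of $H$ contains a set $\mathcal C$ of $2^m$ integer vectors $z$ with $\|z\|_\infty\le2$ and $\|z\|_1\le4m$.*

For $S\subset\{1,\dots,N\}$, let $H_S$ be the corresponding submatrix of columns. Let $\nu(S,\tau)$ be the largest dimension of a subspace of $\mathbb R^S$ on which $\|H_Sz\|\le\tau\|z\|$.

**Lemma 2:** *There is an absolute constant $\kappa\in(0,1)$ such that the following holds for $m$ large enough and $d\le m$. Put $L=\log N$ and $\eta=N^{-3(\lceil L^2\rceil+1)}$. With probability at least $3/4$,*
$$
\nu(S,\eta)\le\frac{|S|}{\kappa m}\qquad\text{for all } S \text{ with } |S|\le\kappa md .
$$

The two scales in these lemmas are familiar for three-uniform hypergraphs. The scale $n^3/N^2\asymp m$ is that of the shortest even covers [FKO06], [GKM22]. The scale $n^2/N\asymp md$ is that of the smallest subhypergraphs with more edges than vertices; see [AF09].

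Lemma 2 controls the whole range between them. It is a stable real version of a bound on generalized Hamming weights [Wei91]. Its restriction on $|S|$ matters: over finite fields, codes with no dense subcode of any size have few short words [KPS24].

We now fix $H$ and $\mathcal C$ satisfying both lemmas.

**Lemma 3:** *There is an absolute constant $\alpha\in(0,1)$ such that, if $m\ge Cd$, some $N\times d$ matrix $\Theta$ satisfies*
$$
\|\Theta\|\le N,\qquad \max_{z\in\mathcal C}\|\Theta^Tz\|\le12m,\qquad \min_{\|u\|=1}\max_{z\in\mathcal C}\langle z,\Theta u\rangle\ge\alpha m. \tag{2}
$$

Let $\theta_j$ be the rows of $\Theta$, and let $\Lambda=Nm/\eta$. The objects of Theorem 1 are
$$
g_j=(\theta_j,\Lambda h_j)\in\mathbb R^d\times\mathbb R^{3n},\qquad W=\mathbb R^d\times\{0\}. \tag{3}
$$

For Theorem 2, let $U,Z\in\mathbb R^d$, $R\in\mathbb R^{3n}$ and $\xi\in\mathbb R^N$ be independent standard Gaussian vectors. In class $y$ the signal is $X=(U,V)$, where
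$$
V=\Theta(Z+y\,aU)+\Lambda H^TR+\xi,\qquad a=A/\sqrt d. \tag{4}
$$
The constant $A$ will depend only on $\delta$.

### B. Active algorithm

1. Read the $d$ coordinates of $U$.
2. Find $z\in\mathcal C$ maximizing $\langle z,\Theta U\rangle$.
3. Read the at most $4m$ coordinates $V_j$ for which $z_j\ne0$.
4. Decide $Y=1$ if $\langle z,V\rangle>\frac a2\langle z,\Theta U\rangle$.

The masks cancel in step 4 because $Hz=0$. The algorithm thus measures $Z+y\,aU$ in a direction correlated with $U$, which reveals a constant mean shift. Exploiting a weak correlation by probing one vector according to the observed value of the other is a known idea; see [HLPS19].

### C. Passive algorithms

A passive strategy must choose its directions without knowing $U$. Each fixed direction carries information of order $a^2=A^2/d$, so order $d$ directions are needed. By Theorem 1(ii), these cost order $md$ coordinates.

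## V. Conclusion

For two Gaussian classes at fixed error levels, the largest possible gain from active testing, from order $m^2$ tests to order $m$, already occurs with $O(m^4)$ coordinates. Redundancy likewise allows nonlinear approximation of a Gaussian vector to beat linear approximation by a power of the dictionary size.

Three questions remain. We have not determined the exponent of $G(N)$ within $[1/4,1/2]$. We do not know whether the condition number in Theorem 2 can be made polynomial. Finally, step 2 of the algorithm searches among exponentially many short dependencies, and we do not know whether a polynomial gain is possible with polynomial computation. Our results concern a designed dictionary and make no claim about wavelet packets or Gabor atoms.

## Appendix

### I. Proof of Lemma 1

We use a planting argument, in the manner of [ACO08], [MNSZ22]. Draw $N+2m$ independent columns. Let $F$ count the ordered pairs $(P,Q)$ of disjoint $m$-sets such that
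$$
\sum_{j\in P}h_j=\sum_{j\in Q}h_j. \tag{5}
$$
The two sums are independent and identically distributed. They take at most $\binom{n+m-1}{m}^3\le(2en/m)^{3m}$ values. By Cauchy–Schwarz, (5) has probability at least $(m/2en)^{3m}$. There are at least $(N/m)^{2m}$ pairs, so (1) gives
$$
\mathbb EF\ge\big(80^2/(2e)^3\big)^m\ge36^m.
$$

Define the size-biased law $\mathbb P^*(E)=\mathbb E[F\mathbf 1_E]/\mathbb EF$. It satisfies $\mathbb P^*(F<\mathbb EF/2)\le1/2$. It is also the average, over all pairs $(P,Q)$, of the law conditioned on (5).

Since $F$ is invariant under permutations of the columns, we may condition on (5) for one particular pair, made of the last $2m$ columns. Under this conditioning, $F\ge36^m/2$ with probability at least $1/2$, and the first $N$ columns still have the law of $H$.

On this event, consider the $F$ distinct kernel vectors $\mathbf 1_P-\mathbf 1_Q$. At least $36^m/(2\cdot9^m)\ge2^m$ of them agree on the last $2m$ coordinates. Subtract one of these from all of them. The differences vanish on the last $2m$ coordinates, so they belong to $\ker H$, and they have the required norms. □

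### II. Proof of Lemma 2

Put $\gamma=\kappa m$, $I=\lceil L^2\rceil$ and $\tau_i=N^{3i}\eta$ for $0\le i\le I$. Then $\tau_i\le N^{-3}$.

**Patterns and heavy indices.** Fix a set $S$ with $1\le s=|S|\le\kappa md$, and a threshold $\tau=\tau_i$ with $i<I$. Each group of rows partitions $S$ according to the position of the $1$. We call the parts *blocks*, and the three partitions together the *pattern* of $S$. The nonzero rows of $H_S$ are the indicators of the blocks. A given pattern with $v$ blocks has probability at most $n^{-(3s-v)}$.

Among the blocks, choose a basis $B$ of the row space with maximal volume, breaking ties by a fixed rule that depends only on the pattern. This is a barycentric spanner [AK04]. By Cramer's rule, every row is a combination of the rows of $B$ with coefficients in $[-1,1]$. Also $|B|\le s$.

Let $H^B$ be the matrix of these rows. Let $K\subset\mathbb R^S$ be spanned by the eigenvectors of $(H^B)^TH^B$ with eigenvalue at most $\tau^2$. Since $\|H^Bz\|\le\|H_Sz\|$, we have $\dim K\ge\nu(S,\tau)$.

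Put $k_j=P_Ke_j$ and $\rho=N\tau$. For every row $r$ and every $z\in K$, we have $|\langle r,z\rangle|\le\sqrt s\,\|H^Bz\|\le\rho\|z\|$. Hence
$$
\Big\|\sum_{j\in b}k_j\Big\|\le\rho\qquad\text{for every block } b. \tag{6}
$$

Call $j\in S$ *crowded* if at least $\gamma$ indices $j'\in S$ satisfy $\|k_j-k_{j'}\|\le2\rho$. Call it *heavy* if it is crowded or if $\|k_j\|\le\rho$. These notions depend only on the pattern and on $\tau$.

**Claim.** *With probability at least $3/4$, every such pair $(S,\tau)$ has more than $s/L$ heavy indices.*

Fix $S$ and $\tau$. We count the patterns with at most $s/L$ heavy indices.

In such a pattern, at most $3s/L$ blocks contain a heavy index. By (6), these include all singleton blocks. Therefore $v':=v-3s/L\le3s/2$. Call a block *ordinary* if it is outside $B$ and contains no heavy index. Ordinary blocks have size at least two, and there are at least $(v'-s)_+$ of them.

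We describe the pattern in three stages.

1. In each group, order the blocks by their least element. Specify these least elements, the block sizes, and the type of each block: in $B$, ordinary, or neither. There are at most $(8\cdot8\cdot27)^s$ possibilities.

2. For each block $b$ that is not ordinary, list its other elements, in at most $s^{|b|-1}$ ways. This determines $B$, hence $K$ and all the $k_j$.

3. For each ordinary block $b$, list all but one of its other elements, in at most $s^{|b|-2}$ ways. By (6), the missing index $j$ has $k_j$ within $\rho$ of a point that is already known. All candidates are thus within $2\rho$ of $k_j$. Since $j$ is not crowded, there are at most $\gamma_s:=\min(\gamma,s)$ candidates.

For a given outcome of stage 1, the total probability of these patterns is at most
$$
(s/n)^{3s-v}(\gamma_s/s)^{(v'-s)_+}\le e^{3s}\,(s/n)^{3s-v'}(\gamma_s/s)^{(v'-s)_+},
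$$
where we used $n^{1/L}\le e$. Since $s\le n$, the right side increases with $v'$ up to $v'=s$. Its logarithm is affine on $[s,3s/2]$. Its maximum over $v'\le3s/2$ is therefore attained at $s$ or at $3s/2$.

There are at most $(eN/s)^s$ sets $S$ of size $s$. For given $s$ and $\tau$, the probability that the claim fails is thus at most
$$
\Big(C\max\Big\{\frac{Ns}{n^2},\frac{N\sqrt{\gamma_s}}{n^{3/2}}\Big\}\Big)^s
=\Big(C_1\max\Big\{\frac{s}{md},\sqrt{\frac{\gamma_s}{m}}\Big\}\Big)^s,
$$
where $C_1\ge1$ is absolute.

Choose $\kappa=(4C_1)^{-2}$. The quantity raised to the power $s$ is then at most $\min\{1/4,\,C_1\sqrt{s/m}\}$. Summing over $s$ and over the $I$ thresholds gives at most $2C_1I/\sqrt m$. Since $N\le80m^4$, this is below $1/4$ for large $m$. The claim follows.

**Removing the heavy indices.** Assume that the claim holds, and fix $(S,\tau_i)$ as above. Take a maximal set $J$ of crowded indices whose vectors $k_j$ are at mutual distance greater than $4\rho$. Let $E$ consist of the indices $j\in S$ such that $\|k_j\|\le\rho$, or $\|k_j-k_{j'}\|\le4\rho$ for some $j'\in J$.

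The set $E$ contains every heavy index. The balls of radius $2\rho$ around the $k_{j'}$, $j'\in J$, are disjoint. Hence
$$
|E|>s/L,\qquad |E|\ge\gamma|J|.
$$

The subspace $K'=\{z\in K: z_j=0\text{ for all }j\in J\}$ has dimension at least $\nu(S,\tau_i)-|E|/\gamma$. For $z\in K$ we have $z_j=\langle k_j,z\rangle$. So for $z\in K'$,
$$
\|z_E\|\le4\rho\sqrt s\,\|z\|\le\|z\|/2.
$$
The restriction $z'$ of $z$ to $S\setminus E$ therefore satisfies $\|z'\|\ge\|z\|/2$. In particular, restriction is injective on $K'$.

The matrix $H_S$ has at most $3s$ nonzero rows, and its norm is at most $\sqrt{3s}$. By (6),
$$
\|H_{S\setminus E}z'\|\le\sqrt{3s}\,\rho\|z\|+\sqrt{3s}\,\|z_E\|\le18s\rho\|z'\|\le\tau_{i+1}\|z'\|.
$$
We have proved that
$$
\nu(S,\tau_i)\le|E|/\gamma+\nu(S\setminus E,\tau_{i+1}). \tag{7}
$$

Start from $i=0$ and iterate. The set is empty after at most $I$ steps, because $s(1-1/L)^I\le s/N<1$. Adding the inequalities (7) gives $\nu(S,\eta)\le|S|/\gamma$. □

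### III. Proof of Lemma 3

We use two standard facts [LT91], for a standard Gaussian vector $G$.

- *Sudakov's inequality.* If the points of a finite set $\mathcal C$ are at mutual distance at least $r$, then $\mathbb E\max_{z\in\mathcal C}\langle z,G\rangle\ge cr\sqrt{\log|\mathcal C|}$.
- *Concentration.* An $\ell$-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/2\ell^2}$. The same bound holds for deviations below the mean.

By Lemma 2, a nonzero vector of $\ker H$ has at least $\kappa m$ nonzero entries. Distinct elements of $\mathcal C$ are integer vectors, so they are at distance at least $\sqrt{\kappa m}$. Also $\|z\|^2\le8m$ on $\mathcal C$.

Draw $\Theta$ with independent standard Gaussian entries. For a fixed unit vector $u$, Sudakov's inequality gives $\mathbb E\max_z\langle z,\Theta u\rangle\ge4\alpha m$, for an absolute $\alpha\in(0,1)$. By concentration, this maximum is below $2\alpha m$ with probability at most $e^{-\alpha^2m/4}$.

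Take an $(\alpha/12)$-net of the unit sphere of $\mathbb R^d$ with at most $(1+24/\alpha)^d$ points. If $m\ge Cd$, then with probability at least $0.9$ the maximum is at least $2\alpha m$ at every point of the net.

For each $z\in\mathcal C$, concentration gives
$$
\|\Theta^Tz\|\le\sqrt{8m}\,(\sqrt d+3\sqrt m)\le12m,
$$
except with probability $e^{-9m/2}$. A union bound over the $2^m$ vectors has total probability below $0.1$. Finally, Markov's inequality shows that the Frobenius norm of $\Theta$ exceeds $N$ with probability at most $d/N\le1/80$.

Fix $\Theta$ outside these three exceptional events. Passing from a net point to a nearby unit vector loses at most $12m\cdot\alpha/12=\alpha m$. This gives (2). □

### IV. Proof of Theorem 1

Use the atoms (3). If some of them coincide, keep them as separately labeled atoms.

**(i)** For $z\in\mathcal C$, the vector $\sum_jz_jg_j=(\Theta^Tz,0)$ lies in $W$ and uses at most $4m$ atoms. By (2), every nonzero $w\in W$ makes an angle of cosine at least $\alpha/12$ with one of these vectors.

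Subtract from $w$ its projection onto that vector. The residual stays in $W$, and its norm is at most $(1-\alpha^2/144)^{1/2}\|w\|$. Repeating this Matching Pursuit step [MZ93] $t$ times proves (i). Letting $t\to\infty$ shows that $W$ lies in the span of $\mathcal D$.

**(ii)** If $|S|>\kappa md$, the bound follows from $\operatorname{tr}(P_WP_S)\le d$. Suppose that $1\le|S|\le\kappa md$.

Let $K$ be spanned by the eigenvectors of $H_S^TH_S$ with eigenvalue at most $\eta^2$. Let $\Theta_S$ consist of the rows of $\Theta$ indexed by $S$, and put $W_0=\Theta_S^TK\times\{0\}$. By Lemma 2, $\dim W_0\le|S|/(\kappa m)$.

Let $w\in W$ be a unit vector orthogonal to $W_0$. For $x=\sum_{j\in S}z_jg_j$, let $z''$ be the component of $z$ orthogonal to $K$. Then
$$
|\langle w,x\rangle|\le\|\Theta_S^Tz''\|\le N\|z''\|\le\frac N\eta\|H_Sz\|\le\frac{N}{\eta\Lambda}\|x\|=\frac{\|x\|}{m}.
$$
Hence $\|P_Sw\|\le1/m$. Summing over an orthonormal basis of $W$ that extends a basis of $W_0$ gives
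$$
\operatorname{tr}(P_WP_S)\le\frac{|S|}{\kappa m}+\frac d{m^2}\le\Big(\frac1\kappa+1\Big)\frac{|S|}m. \qquad\square
$$

### V. Proof of Theorem 2

**(i)** The algorithm of Section IV-B makes at most $d+4m\le5m$ tests. Given $U$ and the class $y$, the statistic $\langle z,V\rangle$ is Gaussian. Its mean is $y\,a\langle z,\Theta U\rangle$, and its variance is
$$
\|\Theta^Tz\|^2+\|z\|^2\le(13m)^2.
$$
By (2), the two means are at least $a\alpha\|U\|/13$ standard deviations apart.

If $\|U\|\le t\sqrt d$, then at least half of the coordinates satisfy $|U_i|\le\sqrt2\,t$. By Markov's inequality this has probability at most $3t$. Take $t=\delta/6$. The error of the algorithm is at most
$$
\frac\delta2+\exp\Big(-\frac18\Big(\frac{A\alpha t}{13}\Big)^2\Big),
$$
which is at most $\delta$ for a suitable $A=A(\delta)$.

**(ii)** Let $S$ index the coordinates of $V$ that a passive strategy reads. Revealing $U$ and $\xi$ can only help it. Given these vectors, reading $V_S$ amounts to observing the projection onto $\operatorname{span}\{g_j:j\in S\}$ of a Gaussian vector with identity covariance and mean $y(aU,0)$.

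Let $D$ be the Kullback–Leibler divergence of the observations in class 1 from those in class 0. By Theorem 1(ii),
$$
D\le\frac{a^2}2\,\mathbb E\|P_S(U,0)\|^2=\frac{A^2}{2d}\operatorname{tr}(P_WP_S)\le\frac{CA^2|S|}{2md}.
$$
This is at most $8\delta^2$ when $|S|\le c_\delta md$. Pinsker's inequality bounds the error from below by $\frac12(1-\sqrt{D/2})\ge\frac12-\delta$. The mutual entropy is at most $D/2$, as stated in Remark 3.

**Conditioning.** By (4), both covariances have norm at most $C_\delta N^2\Lambda^2$. Each dominates the covariance of $(U,\,y\,a\Theta U+\xi)$, whose smallest eigenvalue is at least $(1+AN)^{-2}$. Since $\log\Lambda=O(\log^3m)$, the bound on the condition numbers follows. □

### VI. Proofs of Proposition 1 and Corollary 1

For $S\subset\mathcal D$, let $f_0,f_1$ be the densities of $X_S$, written in a basis of the span of $S$. Put
$$
\mathcal R(S)=\tfrac12\int\min(f_0,f_1),\qquad \mathcal B(S)=-\log\int\sqrt{f_0f_1}.
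$$
Then $\mathcal B(S)\le\log(1/\mathcal R(S))$. Fix a deterministic active strategy with $m$ tests and error $\delta$.

In Steps 1 to 3, we assume that, for some $0<\Delta\le1/20$,
$$
\mathcal B(S\cup T)-\mathcal B(S)\le\Delta\qquad\text{whenever }|T|\le m.
$$
Let $q$ be the Gaussian density proportional to $\sqrt{f_0f_1}$. Let $\mathbb Q$ be the Gaussian law under which $X_S$ has density $q$, and $X$ given $X_S$ has its conditional law in class 0.

**Step 1: a fixed sequence of tests.** For $T=(g_1,\dots,g_m)$, consider the divergence of class 0 from class 1 for the $t$-th answer, given $X_S$ and the earlier answers. Let $F_T(X)$ be the sum of these divergences over $t$. Linearly dependent tests contribute zero and may be omitted. The function $F_T$ is a nonnegative polynomial of degree at most two. We show that
$$
\mathbb E_{\mathbb Q}F_T\le9\Delta. \tag{8}
$$

Given $X_S=u$, the vector $X_T$ has covariances $\Gamma_0,\Gamma_1$ in the two classes, and a mean difference $\mu(u)$ that is affine in $u$. Let $e^{2t_i}$ be the eigenvalues of $\Gamma_1^{-1}\Gamma_0$. Put
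$$
b(u)=\tfrac14\mu(u)^T(\Gamma_0+\Gamma_1)^{-1}\mu(u),\qquad \beta=-\log\int qe^{-b}.
$$
The Gaussian formulas and the chain rule give
$$
\mathcal B(S\cup T)-\mathcal B(S)=\tfrac12\sum_i\log\cosh t_i+\beta,
$$
$$
\mathbb E_{\mathbb Q}F_T=\tfrac12\sum_i(e^{2t_i}-1-2t_i)+\tfrac12\int q\,\mu^T\Gamma_1^{-1}\mu.
$$
The first identity forces $|t_i|\le1/2$. Hence $e^{2t_i}-1-2t_i\le3t_i^2\le9\log\cosh t_i$, and $\frac12\mu^T\Gamma_1^{-1}\mu\le8b$.

In suitable standard Gaussian coordinates for $q$, we can write $b=b_0+\sum_i(a_iw_i+b_i)^2$ with $b_0\ge0$. Then
$$
\beta=b_0+\sum_i\Big[\tfrac12\log(1+2a_i^2)+\frac{b_i^2}{1+2a_i^2}\Big]\ge e^{-2\beta}\int qb.
$$
Since $8e^{1/10}<9$, (8) follows.

**Step 2: the active sequence.** Let $T(X)$ be the sequence chosen by the strategy, and put $F=F_{T(X)}(X)$. Make $\mathbb Q$ standard by an affine change of variables. Orthonormalize the tests as they are chosen, replacing a dependent test by a new orthogonal direction. Then complete the basis by a fixed rule.

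Each basis vector is determined by the earlier coordinates. So the coordinates $(\zeta',\zeta'')$ of $X$ in this basis are independent standard Gaussian variables. Here $\zeta'$ consists of the first $m$ coordinates (or all of them, if there are fewer), and it determines $T(X)$ and the basis.

By (8), $F=\|A_0+A_1\zeta'+A_2\zeta''\|^2$, where the $A_i$ depend only on $\zeta'$ and their squared Frobenius norms sum to at most $9\Delta$. Cauchy–Schwarz gives
$$
F\le9\Delta\,(1+\|\zeta'\|^2+\chi).
$$
Given $\zeta'$, the variable $\chi$ is zero or a convex combination of $\chi^2_1$ variables. Consequently
$$
\mathbb E_{\mathbb Q}\,e^{F/36\Delta}\le e^{1/4}2^{(m+1)/2}\le e^m. \tag{9}
$$

**Step 3: the error.** The probability density $\omega=\min(f_0,f_1)/(2\mathcal R(S))$ satisfies $\omega\le q/\mathcal R(S)$. By the chain rule, the divergence between the two laws of the active answers, given $X_S=u$, is $D(u)=\mathbb E_{\mathbb Q}[F\mid X_S=u]$. Jensen's inequality and (9) give
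$$
\int\omega D\le36\Delta\big(m+\log(1/\mathcal R(S))\big).
$$
Applying Pinsker's inequality conditionally on $X_S$, we obtain
$$
\delta\ge\mathcal R(S)\int\omega\big(1-\sqrt{D/2}\big)\ge\mathcal R(S)\Big(1-\sqrt{18\Delta\big(m+\log(1/\mathcal R(S))\big)}\Big). \tag{10}
$$

**Step 4: choice of the passive set.** The proposition is trivial for $M<m$. Otherwise put $r=\lfloor M/m\rfloor\ge M/(2m)$. Start from $S_0=\emptyset$, and obtain $S_{j+1}$ from $S_j$ by adding the set of at most $m$ atoms that most increases $\mathcal B$. Write $\mathcal R(S_r)=e^{-\ell}$.

If $r<20\ell$, then $\mathcal R(S_r)\le e^{-r/20}\le2/\sqrt r$.

If $r\ge20\ell$, then some step $j<r$ increases $\mathcal B$ by at most $\ell/r$, because $\mathcal B(S_r)\le\ell$. Apply (10) to $S_j$ with $\Delta=\ell/r$, and use $\mathcal R(S_j)\ge e^{-\ell}$. This gives
$$
\mathcal R(S_r)-\delta\le e^{-\ell}\sqrt{18\ell(m+\ell)/r}\le2.4\sqrt{m/r}.
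$$
In both cases $\mathcal R(S_r)\le\delta+4m/\sqrt M$, which proves Proposition 1.

**Corollary 1.** If $\mathcal R_{\rm act}(m)\le1/4$, then $\min\{N,(48m)^2\}$ passive tests reach the error $1/3$. Hence $G(N)\le48\sqrt N$.

For the lower bound with $N$ large, apply Theorem 2 with $\delta=1/10$, $m=\lceil Cd\rceil$, and $d$ the largest integer such that $d+80md^3\le N$. The ratio defining $G(N)$ is then at least $cd\ge c'N^{1/4}$. Bounded values of $N$ are covered by the trivial bound $G(N)\ge1$. □
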